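\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\TCzero}{\mathrm{TC}^0}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\LN}{\operatorname{LN}}

\title{Certification Hardness for Circuits and Transformers\\
Follows from Flipping a Single Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
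Labeled examples certify a target when no other hypothesis in the class fits them. Back de Luca and Fountoulakis proved that one extra gate makes every threshold circuit of depth $\ge2$ exponentially hard to certify, although some of these circuits had polynomial-size certificates before. They proved the same for log-precision Transformers with one extra attention head. We give a simpler, self-contained proof of both theorems at full strength. One identity, which cancels the output score at a chosen input, shows in both models that the whole domain is the only certificate in the larger class. It replaces trigger blocks, dominating weights, and overflow. For the easy circuit target, Chow's inner-product argument replaces the appeal to hyperplane arrangements. The complete circuit proof takes less than a page and invokes no external result. The Transformer construction uses three auxiliary coordinates instead of six.
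\end{abstract}

\section{Introduction}
\label{sec:intro}

A model can pass many tests on an algorithmic task and still compute the wrong function. Exact certification measures how many labeled examples it takes to exclude this possibility, given only that the model belongs to a known hypothesis class.

Back de Luca and Fountoulakis \cite{bf} showed that the answer can change drastically when the class grows slightly. Their main result \cite[Theorem~4.1]{bf} concerns $n$-input threshold circuits of depth $d\ge2$ and polynomial size $s$, and makes two claims. First, every target with $s$ gates needs at least $2^t$ examples, for every $1\le t\le n$, once competitors may use $s+1$ gates. Second, some target needs only $n^{O(1)}$ examples against competitors with $s$ gates. Their Theorem~4.2 makes the corresponding claims for Transformers.

Their lower bound partitions the domain into $2^t$ blocks. For each block, it selects a label that is wrong on at least half of the block and forces that label with a weight that dominates the rest of the computation. Their upper bound for circuits rests on a cited bound for the number of regions of a hyperplane arrangement. Our starting point is that the case $t=n$ implies all the others. In that case only one output score has to change, and since we know this score, we can subtract it.

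\paragraph{Contributions.}
We simplify the proofs of both claims.
\begin{enumerate}
\item We derive both lower bounds from one identity, equation~\eqref{eq:flip}.
\begin{enumerate}
\item For circuits, it gives the new weight in closed form. There is no block partition, choice of labels, estimate on the range of the output score, or separate construction for each label.
\item For Transformers, one sign per position replaces the code of three four-dimensional vectors in \cite{bf}. Every added floating-point operation is exact.
\end{enumerate}
\item We obtain the easy circuit target without hyperplane arrangements. A classical inner-product argument counts the circuits directly and gives a certificate of size at most $(n+1)s(n+s)$, compared with $O(s(n+s)^2)$ in \cite{bf}.
\end{enumerate}

\section{Related work}
\label{sec:related}

The closest work is \cite{bf}, which contains the theorems and the only earlier proof of them that we know. We keep its overall plan: attach a detector to the output for the lower bound, and combine counting with halving for the upper bound. In the Transformer construction we also keep its zero padding and its two extra readout terms. Changing one entry of a truth table with an equality test is standard in circuit complexity, and Krinkin \cite{krinkin} records the resulting $O(n)$ overhead for finite gate bases. Detecting a violated condition with one hard-attention head is also standard \cite{hahn}, and is used in \cite{bf}.

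Certificates are the teaching sets, or specifying sets, of learning theory \cite{sm,gk,abs}. An input whose label can be flipped within the class is called essential, and it is well known that every certificate contains all essential inputs \cite{abs,anthony}. The halving argument, which finds a target with a certificate of logarithmic size, is also used in \cite{bf}. Moran et al.\ \cite{mswy} attribute it to \cite{dsz,wy}.

Our counting step is due in substance to Chow \cite{chow}, who showed that a threshold function is determined by its inner products with the constant function and the input bits. Roychowdhury, Siu, Orlitsky, and Kailath \cite{rsok} developed this view for gates with arbitrary input functions and bounded the number of functions computed by threshold circuits. We claim no novelty for these tools, and we prove each in the form that we need.

\section{Preliminaries and notation}
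\label{sec:prelim}

Throughout, $n\ge1$ and $\mathcal X=\{0,1\}^n$. For $z\in\mathcal X$, let $\delta_z(x):=\mathbf 1[x=z]$, so that $f\oplus\delta_z$ is the Boolean function $f$ with its label at $z$ flipped. For real functions on $\mathcal X$, let $\langle u,v\rangle:=\sum_{x\in\mathcal X}u(x)v(x)$. The models are those of \cite{bf}.

\textbf{Threshold circuits.}
A threshold gate outputs $\mathbf 1[\lambda\ge0]$, where its \emph{score} $\lambda$ is an affine form with integer coefficients in the input bits and the outputs of earlier gates. We regard scores and gate outputs as functions on $\mathcal X$. The class $\TCzero_{d,s}$ consists of the functions computed with at most $s$ gates, including the output gate, and with no input-to-output path longer than $d$.

\textbf{Input-output certificates.}
Let $\mathcal H$ be a class of Boolean functions on $\mathcal X$. A set $S\subseteq\mathcal X$ is a \emph{certificate} for $f\in\mathcal H$ if no other function in $\mathcal H$ agrees with $f$ on $S$. The least size of such a set is $\cert(f,\mathcal H)$.

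\section{Certification hardness from single-label flips}
\label{sec:hardness}

We first give the part of the argument that does not depend on the model, and then apply it to circuits and Transformers.

\subsection{Proof idea: cancel one score}
\label{sec:idea}

If $f=\mathbf 1[\lambda\ge0]$ for some $\lambda:\mathcal X\to\mathbb R$, then for every $z\in\mathcal X$,
\begin{equation}
\label{eq:flip}
f\oplus\delta_z=\mathbf 1\bigl[\lambda-\lambda(z)\,\delta_z-f(z)\,\delta_z\ge0\bigr].
\end{equation}
Indeed, the score is unchanged away from $z$. At $z$ it becomes $-f(z)$, which is nonnegative exactly when $f(z)=0$. We combine this identity with two standard facts.

\begin{proposition}[Hard and easy targets]
\label{prop:tools}
Let $\mathcal H$ be a nonempty class of Boolean functions on $\mathcal X$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\mathcal H$ contains $f$ and $f\oplus\delta_z$ for every $z\in\mathcal X$, then $\cert(f,\mathcal H)=2^n$.
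\item Some $f\in\mathcal H$ has $\cert(f,\mathcal H)\le\log_2|\mathcal H|$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), a set that omits $z$ does not distinguish $f$ from $f\oplus\delta_z$. For (ii), while two or more functions remain, pick an input on which they do not all agree and keep those with the less frequent label, breaking ties arbitrarily. Each step keeps at least one function and at most half of them. After at most $\log_2|\mathcal H|$ steps one function remains, and the chosen inputs certify it.
\end{proof}

\subsection{Threshold circuits}
\label{sec:circuits}

\begin{theorem}[One extra gate in $\TCzero$]
\label{thm:circuits}
Let $d\ge2$ and $n,s\ge1$. Every $f^\star\in\TCzero_{d,s}$ satisfies
\[
\cert\bigl(f^\star,\TCzero_{d,s+1}\bigr)=2^n.
\]
Moreover, some $f_n\in\TCzero_{d,s}$ satisfies $\cert(f_n,\TCzero_{d,s})\le(n+1)s(n+s)$.
\end{theorem}

\begin{proof}
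Take a circuit of size at most $s$ and depth at most $d$ for $f^\star$, with output score $\lambda$. The function $\delta_z$ is a single threshold gate, whose score is minus the Hamming distance to $z$, an affine form in $x$. Feed this gate to the output gate with the integer weight $-\lambda(z)-f^\star(z)$. By \eqref{eq:flip}, the circuit now computes $f^\star\oplus\delta_z$. It has one more gate, and its new paths have length $2\le d$. Proposition~\ref{prop:tools}(i) gives the first claim.

For the second claim, pad each circuit to exactly $s$ gates with unused ones. List its signals as $y_0,\dots,y_{n+s}$: the constant $1$, the input bits, and then the gates in topological order with the output last. For each gate $y_j$, record $\langle y_i,y_j\rangle$ for all $i<j$. This record consists of at most $s(n+s)$ integers between $0$ and $2^n$.

The record determines all the signals. Otherwise, take two circuits with the same record whose signals first differ at the gates $y_j=\mathbf 1[\mu\ge0]$ and $y_j'=\mathbf 1[\mu'\ge0]$. Then $y_j-y_j'$ is orthogonal to the common signals $y_0,\dots,y_{j-1}$. Both scores are linear combinations of these signals, so
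\[
\sum_{x\in\mathcal X}\bigl(\mu(x)-\mu'(x)\bigr)\bigl(y_j(x)-y_j'(x)\bigr)=0.
\]
But a summand is zero where the gates agree and positive where they disagree, because the gate that outputs $1$ has the larger score. This contradicts $y_j\ne y_j'$.

Hence $|\TCzero_{d,s}|\le(2^n+1)^{s(n+s)}\le2^{(n+1)s(n+s)}$, and Proposition~\ref{prop:tools}(ii) gives the second claim.
\end{proof}

This contains all of \cite[Theorem~4.1]{bf}. The first claim gives the lower bound $2^t$ for every $1\le t\le n$. When $s=n^{O(1)}$, the same target $f_n$ has certificate size $n^{O(1)}$ in $\TCzero_{d,s}$ and $2^n$ in $\TCzero_{d,s+1}$.

\subsection{Transformers}
\label{sec:transformers}

A Transformer also outputs the sign of a score, so \eqref{eq:flip} applies as soon as a head computes $\delta_z$. Let $\mathcal T_{\mathsf A,p}(n)$ be the class of functions computed at precision $p$ by an architecture $\mathsf A$ with averaging hard attention (AHAT). Let $\mathsf A^+$ be its extension from \cite{bf}, which has one more head in the last layer and six more residual coordinates. Appendix~\ref{app:definitions} defines both, along with the absolute constant $p_0$.

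\begin{theorem}[One extra attention head]
\label{thm:transformers}
For every $n\ge1$, every AHAT architecture $\mathsf A$, every $p\ge p_0$, and every $f^\star\in\mathcal T_{\mathsf A,p}(n)$,
\[
\cert\bigl(f^\star,\mathcal T_{\mathsf A^+,p}(n)\bigr)=2^n.
\]
Moreover, if $\mathsf A$ has $N$ scalar parameters, then some $f_n\in\mathcal T_{\mathsf A,p}(n)$ satisfies $\cert(f_n,\mathcal T_{\mathsf A,p}(n))=O(Np)$.
\end{theorem}

\begin{proofsketch}
At position $j$, one new coordinate stores $c_j=\frac12$ if $x_j\ne z_j$ and $c_j=-\frac12$ otherwise. The new head gives this position the attention score $c_j$ and the value $\frac12-c_j$, so it returns $\frac12-\max_jc_j=\delta_z(x)$. Two further coordinates pass this bit to the readout, with the weights $-\lambda(z)$ and $-f^\star(z)$ from \eqref{eq:flip}. The second claim follows by counting parameter assignments. Appendix~\ref{app:construction} gives the full proof.
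\end{proofsketch}

For $N=n^{O(1)}$ and $p=O(\log n)$, the bound $O(Np)$ is polynomial, so we recover all of \cite[Theorem~4.2]{bf}. Three of the six added coordinates stay zero and could be deleted.

\section{Conclusion and future work}
\label{sec:conclusion}

Both hardness theorems hold because the larger class contains every single-label flip of every function in the smaller class. Blocks play no role in this. They do matter for the approximate certification bounds of \cite{bf}, where a competitor must make many mistakes, and we have not revisited those bounds.

As in \cite{bf}, the easy target is not explicit. There is a reason for this. If $s\ge2$ and $\cert(f,\TCzero_{d,s})<2^n$, then Theorem~\ref{thm:circuits} shows that $f\notin\TCzero_{d,s-1}$, so naming an easy target means proving an exact circuit lower bound for it. A question that may be more accessible is whether the existence bound can be lowered to $O(s(n+s))$, the order of the number of weights.

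\appendix

\section{Transformer definitions and proofs}
\label{app:transformers}

\subsection{Conventions and definitions}
\label{app:definitions}

We recall the model of \cite[Appendix~C]{bf}.

\textbf{Numerical precision.}
Parameters and activations lie in a set $D_p\subset\mathbb R$ of size $2^{O(p)}$. Scalar operations are performed in a fixed order, and each result is rounded to $D_p$. Rounding fixes $D_p$, never reverses a sign, and sends overflow to $\pm F$, where $F$ is the largest magnitude in $D_p$. A normalization or an attention average is computed exactly and rounded once. We choose $p_0$ so that $0,\pm\frac12,\pm1\in D_p$ for all $p\ge p_0$. We write the proof for $D_p=-D_p$, as in floating-point formats, and Remark~\ref{rem:asymmetric} covers any other datatype.

\begin{definition}[AHAT class]
An architecture $\mathsf A$ fixes the number $L\ge1$ of layers, the residual width $m\ge1$, the heads, all inner dimensions, and the order of evaluation. The state at position $i\in\{1,\dots,n\}$ starts as $h_i=e(x_i,i)\in D_p^m$, where the table $e$ is a parameter. For a nonconstant vector $u$ with mean $\bar u$, let $\LN(u):=(u-\bar u\mathbf 1)/\|u-\bar u\mathbf 1\|_2$. Each layer makes two updates.
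\begin{enumerate}[label=(\roman*)]
\item Each head has its own projection matrix $P$ and computes a query $q_i$, a key $k_i$, and a value $v_i$ as affine functions of $\LN(Ph_i)$. At position $i$, it returns the average of $v_j$ over all positions $j$ maximizing $q_i\cdot k_j$. An affine function of the concatenated head outputs is added to $h_i$.
\item A feedforward block with its own projection $P$ adds $W_2\operatorname{ReLU}(W_1\LN(Ph_i)+b_1)+b_2$ to $h_i$.
\end{enumerate}
Every projection has at least two rows. The score $\lambda(x)\in D_p$ is an affine function of the final state at position $n$, and the output is $\mathbf 1[\lambda(x)\ge0]$. A parameter assignment is \emph{admissible} if no input causes $\LN$ to be applied to a constant vector. The functions computed by admissible assignments form $\mathcal T_{\mathsf A,p}(n)$.
\end{definition}

\textbf{The extension.}
The architecture $\mathsf A^+$ has residual width $m+6$ and one more head in layer $L$. This head has a four-dimensional projection, four-dimensional queries and keys, and scalar values. Inherited operations keep their order. The readout evaluates its original terms first and ends by adding the terms for coordinates $m+5$ and $m+6$ in turn.

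\subsection{Single-label flip construction}
\label{app:construction}

\begin{proof}[Proof of Theorem~\ref{thm:transformers}]
Fix $z\in\mathcal X$ and an admissible assignment computing $f^\star$ with score $\lambda$.

\textbf{Step 1: store one sign.}
Append $(c_j,0,0,0,0,0)$ to the embedding $e(x_j,j)$, where $c_j=\frac12$ if $x_j\ne z_j$ and $c_j=-\frac12$ otherwise. Keep all inherited parameters, and set every new parameter to zero unless it is specified below. The inherited heads and feedforward blocks then neither read nor change the new coordinates. Since adding zero is exact, the first $m$ coordinates evolve as before.

\textbf{Step 2: take the maximum.}
Let column $m+1$ of the new head's projection be $(1,1,-1,-1)^\top$. The projected state $u_j=(c_j,c_j,-c_j,-c_j)$ has mean zero and norm one. Thus $\LN(u_j)=u_j$, and the assignment remains admissible. Use the constant query $(1,0,0,0)$, the key $u_j$, and the value $\frac12-(u_j)_1$. Position $j$ then has attention score $c_j$ and value $\frac12-c_j$, both computed exactly. All maximizing positions share one value, so at every position the head returns
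\[
\tfrac12-\max_jc_j=\delta_z(x).
\]
Add this output with weight $1$ to coordinates $m+5$ and $m+6$.

\textbf{Step 3: cancel the score.}
Give these two coordinates the readout weights $-\lambda(z)$ and $-f^\star(z)$, which lie in $D_p$. For $x\ne z$, both new terms vanish. For $x=z$, the last partial sums of the readout are $\lambda(z)$, $0$, and $-f^\star(z)$, all of which are representable. By \eqref{eq:flip}, the Transformer computes $f^\star\oplus\delta_z$. With both weights set to zero, it computes $f^\star$. Proposition~\ref{prop:tools}(i) gives the first claim.

\textbf{Step 4: count assignments.}
We have $|\mathcal T_{\mathsf A,p}(n)|\le|D_p|^N\le2^{O(Np)}$, so Proposition~\ref{prop:tools}(ii) gives the second claim provided the class is nonempty. To see that it is, set every embedding to $(1,0,\dots,0)$, the top-left entry of every projection to $1$, and all other parameters to zero. Every normalization then receives a nonconstant vector $(1,0,\dots,0)$, so this assignment is admissible.
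\end{proof}

\begin{remark}[Datatypes without sign symmetry]
\label{rem:asymmetric}
Symmetry of $D_p$ was used only to represent $-\lambda(z)$. Without it, set both weights in Step~3 to $w=(1-2f^\star(z))F$, as in \cite{bf}. Since $|\lambda(z)|\le F$, the first addition at $z$ gives zero or a number with the sign of $w$, and the second gives $w$. The label at $z$ is again the only one flipped.
\end{remark}

\end{document}
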